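# CLOSED-FORM SOLUTIONS OF THE CONSUMPTION-INVESTMENT PROBLEM: A CLASSIFICATION FOR GENERIC BOUNDED RETURNS

Claude

*Autonomous unpublished manuscript*

The discounted consumption-investment problem with dynamics $x_{t+1}=\xi_t(h(x_t)-a_t)$ has been solved explicitly for a few utility functions $U$ and production functions $h$. This paper determines all the pairs which can be so solved for a non-meagre set of return densities, without imposing a parametric form. It is assumed that $U$ is strictly concave and satisfies the Inada conditions, that $h$ is increasing and concave with $h(0+)=0$, and that either $h$ is unbounded or both functions are analytic with $U''<0$. The returns have a $C^2$ density on a compact interval which satisfies a productivity condition and an impatience condition.

A dichotomy is proved. In two explicit families of problems, the optimal policy is given by a formula which involves at most one moment of the returns. In every other problem, no finite set of continuous statistics determines the policy on an open set of densities, and any prescribed countable list of locally Lipschitz finite-parameter formulas fails for a residual set of densities. A problem which falls under the first alternative for two discount factors is the example of Brock and Mirman, of Levhari and Srinivasan, or of Benhabib and Rustichini.

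*Keywords:* discounted Markov decision processes, consumption and investment problems, stochastic Euler equation, closed-form solutions, exponential polynomials

*Classification:* 90C40, 93E20, 91B62

## 1. INTRODUCTION

This paper deals with the Consumption-Investment Problem (CIP) of Cruz-Suárez, Montes-de-Oca and Zacarías [9]. An investor with wealth $x_t$ produces $h(x_t)$, consumes $a_t$ and invests the remainder at a random return $\xi_t$. The aim is to maximize $E\sum_t\alpha^tU(a_t)$.

In [9] the Euler Equation (EE) is used to obtain explicit solutions in two cases. One is logarithmic utility with Cobb–Douglas production (see also [7] and [14]). The other is power utility with linear production (see also [13]). A third example, power utility with a matching CES production function, is due to Benhabib and Rustichini [4] (see also [3]). In each case a single formula solves the problem for all laws of the return. It is natural to ask whether the list is short because other examples have been overlooked, or because there are none.

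Earlier converse results start from a prescribed kind of solution. The primitives which lead to linear strategies are studied in [2]. In continuous time, [8] recovers preferences from a given policy, [17] characterizes one kind of explicit dynamics, and [16] gives a further solvable case. Those results do not exclude formulas of an unforeseen shape. Here neither the primitives nor the shape of the formula are prescribed.

The main result, Theorem 5.9, holds under Assumptions 4.1–4.3, which were summarized in the abstract. It states that a closed form exists for a non-meagre set of return densities in exactly two situations:

- the function $xh'(x)\,U'(h(x)-\alpha xh'(x))$ is constant, and then the optimal investment is $\alpha xh'(x)$;
- $U'(a)=\kappa a^{r-1}$ and $h(x)^r=\theta x^r+\beta$, and then a constant fraction of output is invested.

In the first situation the utility is tuned to the discount factor. If it occurs for two discount factors, then $U$ is logarithmic and $h$ is Cobb–Douglas, so only the three classical examples remain (Corollary 5.10).

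The notion of closed form is a wide one. It allows any countable stock of locally Lipschitz formulas, whose constants may depend on the density in an arbitrary way. It also allows all analytic solutions of algebraic differential equations. The theorem concerns generic densities and does not decide the question for an individual one. Subsection 6.3 shows that exceptional densities do occur.

The proof has two parts. Firstly, the EE is linear in the density. A finite-dimensional family of policies therefore forces the value function to be an exponential polynomial in $\ln x$. The underlying fact about translation-invariant spaces is classical (see [1]). The question itself resembles those about finite sufficient statistics [12] and finite-dimensional interest rate models [6].

Secondly, the value function is differentiated with respect to the density. The derivative is both an exponential polynomial and a discounted sum along the optimal process. A comparison of the two descriptions at $0$ and at $\infty$ confines the investment function to a three-parameter family, from which $U$ and $h$ are recovered.

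Section 2 defines closed forms, and Section 3 collects facts about exponential polynomials. Section 4 presents the model, Section 5 proves the classification, and Section 6 gives three examples.

## 2. CLOSED FORMS: BASICS

An *$n$-ball* is a space homeomorphic to the closed unit ball of $\mathbb R^n$. Two facts from dimension theory will be used (see [10]). An $(n+1)$-ball has no continuous injection into $\mathbb R^n$. An $n$-ball in a metric space has Hausdorff dimension at least $n$.

For integers $m\ge2$, let $I_m:=[1/m,m]$, and give $C(I_m)$ the supremum norm.

**Definition 2.1.** A subset of $C(I_m)$ is *finite-dimensional* if it is closed and, for some $n$, contains no $n$-ball. A *library* is a countable collection of finite-dimensional subsets of the spaces $C(I_m)$. A function on $(0,\infty)$ is *expressible* in a library if, for every $m$, its restriction to $I_m$ belongs to a member of the library.

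**Lemma 2.2.** For each of the following classes there is a library in which all its members are expressible.

- a) The functions $\Phi_i(\cdot,c)$, $c\in\Theta_i$, $i=1,2,\dots$, where $\Theta_i\subset\mathbb R^{n_i}$ is $\sigma$-compact and $\Phi_i$ is locally Lipschitz on $(0,\infty)\times\Theta_i$.
- b) The real analytic functions $\varphi$ on $(0,\infty)$ which satisfy $P(x,\varphi,\varphi',\dots,\varphi^{(l)})=0$ for some non-zero polynomial $P$.

*Proof.* a) The image in $C(I_m)$ of a compact subset of $\Theta_i$ is compact and has Hausdorff dimension at most $n_i$.

b) Choose $P$ of least order $l$, and then of least degree in its last variable $y_l$. Then $\partial P/\partial y_l$ does not vanish identically along $\varphi$, so it is non-zero at a rational point $x_0\in(1/2,2)$.

Given $l,x_0,m$ and an integer $N$, let $\mathcal F$ consist of the smooth functions on $I_m$ with two properties:

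- $|\varphi^{(j)}|\le N^{j+1}j!$ for all $j$;
- $\varphi$ solves an equation of order $l$, with degree and coefficients bounded by $N$, for which $|\partial P/\partial y_l|\ge1/N$ along $\varphi$ at $x_0$.

These countably many sets contain all the required restrictions. By the Arzelà–Ascoli Theorem, $\mathcal F$ is compact and each map $\varphi\mapsto\varphi^{(j)}(x_0)$ is continuous on it.

Let $v$ list the coefficients of $P$, the values $\varphi(x_0),\dots,\varphi^{(l)}(x_0)$, and the reciprocal of $\partial P/\partial y_l$ at $x_0$. Differentiation of the equation gives $\varphi^{(j)}(x_0)=S_j(v)$ for fixed polynomials $S_j$. By Hilbert's Basis Theorem, the ideal generated by all the $S_j(v)-S_j(v')$ is generated by those with $j<n$, for some $n$. Since the members of $\mathcal F$ are analytic, the map $\varphi\mapsto(\varphi^{(j)}(x_0))_{j<n}$ is a continuous injection of $\mathcal F$ into $\mathbb R^n$. □

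**Remark 2.3.** Class a) covers the method of undetermined coefficients, and its formulas may involve any fixed smooth functions. Class b) covers analytic expressions built from elementary and hypergeometric functions by algebraic operations, composition, inversion and integration (see [15]).

## 3. QUASI-POLYNOMIALS: PRELIMINARY RESULTS

Let $D:=x\,d/dx$. A *quasi-polynomial* is a finite sum
$$F(x)=\sum_\lambda x^\lambda p_\lambda(\ln x),\qquad x>0,$$
with distinct $\lambda\in\mathbb C$ and non-zero polynomials $p_\lambda$. The numbers $\lambda$ are its *exponents*, and $\sum_\lambda(1+\deg p_\lambda)$ is its *order*. The zero function has order $0$.

The order is the degree of the *minimal polynomial* of $F$, that is, of the monic $q$ of least degree with $q(D)F=0$. The functions $F,DF,D^2F,\dots$ span the kernel of $q(D)$. This kernel is invariant under dilations, and it is also spanned by the functions $x^\lambda(\ln x)^j$, $j\le\deg p_\lambda$.

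The notation $F\asymp G$ means that $F/G$ lies between two positive constants. In estimates, $C$ and $c$ denote positive constants which may change from line to line.

**Lemma 3.1.** Let $F_j\to F$ as distributions on an open subinterval of $(0,\infty)$. Suppose that $q_j(D)F_j=0$, where $q_j\ne0$ and $\deg q_j\le n$. Then $F$ agrees there with a quasi-polynomial of order at most $n$. If its order is $n$ and the $q_j$ are monic of degree $n$, then the $q_j$ converge to its minimal polynomial.

*Proof.* Scale the coefficient vector of each $q_j$ to length one. Every limit point $q$ is non-zero and satisfies $q(D)F=0$. In the variable $\ln x$ this equation has constant coefficients, which proves the first claim. If $F$ has order $n$, every such $q$ is a non-zero constant multiple of the minimal polynomial, which proves the second. □

**Lemma 3.2.** Let $F\neq0$ be a real quasi-polynomial. Let $r$ be the least real part of its exponents, and $j$ the greatest degree of a $p_\lambda$ with $\operatorname{Re}\lambda=r$. Put $G(x):=x^r|\ln x|^j$.

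- a) $0<\limsup_{x\to0}|F(x)|/G(x)<\infty$.
- b) If $F\ge0$, then $r$ itself is an exponent.
- c) If $F$ is positive and monotone, then $F\asymp G$ near $0$.
- d) If $F$ extends analytically to $x=0$, then it is an ordinary polynomial.

Parts a)–c) also hold at $\infty$, with $r$ the greatest real part.

*Proof.* One has $F(x)=G(x)(T(\ln x)+o(1))$, where $T(t)=\sum_\omega c_\omega e^{i\omega t}$ is a non-zero real trigonometric polynomial. The mean of $T^2$ is positive, which gives a).

If $F\ge0$, then $T\ge0$ by almost periodicity. Since $T^2\le T\sup T$, the mean $c_0$ of $T$ is positive, which gives b). Moreover, every interval of some fixed length contains a point where $T\ge c_0/2$. Monotonicity carries the resulting lower bound for $F$ to the intermediate points, which gives c).

For d), subtract from $F$ its Taylor polynomial of a degree $N$ exceeding all the real parts. The difference is a quasi-polynomial which is $O(x^{N+1})$, so it vanishes by a). The statements at $\infty$ follow on replacing $x$ by $1/x$. □

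**Lemma 3.3.** Let $k:(0,\infty)\to(0,\infty)$ be continuous. If $k^\lambda$ is a quasi-polynomial for some non-real $\lambda$, then $k(x)=cx^\gamma$ for constants $c$ and $\gamma$.

*Proof.* The functions $H(t)=k(e^t)^\lambda$ and $H_*(t)=k(e^t)^{\bar\lambda}$ extend to entire functions of exponential type. They satisfy $H_*'/H_*=(\bar\lambda/\lambda)H'/H$ on $\mathbb R$, and hence on $\mathbb C$.

At a zero of $H$ of multiplicity $j$, the left side would have residue $j\bar\lambda/\lambda$, which is not a non-negative integer. So $H$ has no zeros. By Hadamard's Factorization Theorem it is the exponential of an affine function. Therefore $\ln k(e^t)$ is affine. □

## 4. CONSUMPTION-INVESTMENT PROBLEM

Wealth evolves according to
$$x_{t+1}=\xi_tk_t,\qquad k_t=h(x_t)-a_t,\qquad 0\le a_t\le h(x_t),$$
with $x_0=x>0$. The returns $\xi_t$ are i.i.d. copies of a variable $\xi$ with density $\Delta$ and values in $[s_1,s_2]$, where $0<s_1<s_2<\infty$. A *plan* specifies each investment $k_t$ as a measurable function of $(\xi_0,\dots,\xi_{t-1})\in[s_1,s_2]^t$. The optimal value function is
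$$V(x):=\sup E_x\Big[\sum_{t=0}^\infty\alpha^tU(a_t)\Big],$$
where the supremum is over the feasible plans and $\alpha\in(0,1)$.

**Assumption 4.1.**

- a) $U\in C^1((0,\infty))$ is strictly concave, $U'(0+)=\infty$ and $U'(\infty)=0$. The value $U(0):=U(0+)$ may be $-\infty$.
- b) $h\in C^1((0,\infty))$ is concave, $h'>0$ and $h(0)=h(0+)=0$.

**Assumption 4.2.** Either $h$ is unbounded, or $U$ and $h$ are real analytic on $(0,\infty)$ and $U''<0$.

**Assumption 4.3.** $s_1h'(0+)>1$ and $\alpha s_2h'(\infty)<1$.

These assumptions are in force from now on. The data $U,h,\alpha,s_1,s_2$ are fixed. The density ranges over the set $\mathcal D$ of $C^2$ probability densities on $\mathbb R$ which vanish outside $[s_1,s_2]$. With the $C^2$ norm, $\mathcal D$ is a complete metric space, so its residual subsets (the complements of meagre sets) are dense. A subscript $\Delta$ is added when needed.

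Parts a) and b) of the next lemma are standard (see [7, 11] and [14]).

**Lemma 4.4.** Let $\Delta\in\mathcal D$ and $W(y):=\alpha E[V(\xi y)]$.

- a) $V$ is finite, concave and $C^1$ on $(0,\infty)$, with $V'>0$ and $V'(0+)=\infty$, and
$$V(x)=\max_{0\le y\le h(x)}\{U(h(x)-y)+W(y)\}.\tag{1}$$
- b) The maximizer $k(x)$ is unique and interior, $f:=h-k$ is the optimal policy, and
$$U'(f(x))=W'(k(x)),\qquad V'(x)=U'(f(x))h'(x).\tag{2}$$
The function $k$ is continuous and strictly increasing, and $k(0+)=0$. It is unbounded if $h$ is.
- c) $V$, $V'$ and $f$ depend continuously on $\Delta$, uniformly on compact subsets of $(0,\infty)$.

*Proof.* Choose $L$ with $\max\{1,s_2h'(\infty)\}<L<1/\alpha$. Then $s_2h(x)\le C+Lx$, so under every plan
$$x_t+h(x_t)\le CL^t(1+x).\tag{3}$$
Since $U(a)\le C(1+a)$, the rewards are well defined and $V(x)\le C(1+x)$.

There are $\eta,x_*>0$ such that $h(x)-x/s_1\ge\eta x$ for $x\le x_*$. Investing $x/s_1$ at every date keeps wealth at least $x$. Hence
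$$V(x)\ge U(\eta x)/(1-\alpha),\qquad 0<x\le x_*.\tag{4}$$
Consuming any extra output at once gives $V(x')\ge V(x)+U(h(x'))-U(h(x))$ for $x'>x$. Mixing plans shows that $V$ is concave. Thus $V$ is finite and continuous, and its right derivative is at least $U'(h(x))h'(x)$, which tends to $\infty$ at $0$.

Conditioning on $\xi_0$ gives the inequality $\le$ in (1), with a supremum. The reverse inequality follows by using nearly optimal plans on a fine grid of $[s_1y,s_2y]$. The maximand is strictly concave and has infinite slopes at the two ends, so it has a unique maximizer, which is interior. Iteration of (1), together with (3), shows that $f$ is optimal.

Near $x$, the concave function $V$ lies above $U(h(\cdot)-k(x))+W(k(x))$, with equality at $x$. This gives differentiability and (2), as in [5]. By (2),
$$h(x)=k(x)+(U')^{-1}(W'(k(x))).$$
The right side is a finite, continuous and strictly increasing function of $k(x)$. This and $k<h$ give the remaining claims of b).

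For c), fix $x$ and put $x':=\min\{x,x_*\}$. Let $V^\varepsilon(x)$ be the supremum over plans which always consume at least $\varepsilon\eta x'$. Mix an arbitrary plan with the plan which always invests $x'/s_1$, giving the latter weight $\varepsilon$. This shows that $0\le V(x)-V^\varepsilon(x)\le C\varepsilon$, uniformly in $\Delta$.

For the restricted plans, replacing $\Delta$ by $\tilde\Delta$ changes the reward by at most $\|\Delta-\tilde\Delta\|_{L^1}\sum_tt\alpha^t\sup|U(a_t)|$. By (3), this sum is bounded uniformly over those plans. So $V^\varepsilon(x)$, and hence $V(x)$, is continuous in $\Delta$. Concavity gives locally uniform convergence of $V$ and $V'$, and (2) gives that of $f$. □

The following sufficient condition is the one used in [9], Lemma 5.6.

**Lemma 4.5.** Let $\hat k$ be continuous with $0<\hat k<h$, and put $\hat f:=h-\hat k$. Suppose that, for all $x>0$,
$$U'(\hat f(x))=\alpha E\big[\xi\,h'(\xi\hat k(x))\,U'(\hat f(\xi\hat k(x)))\big],\tag{5}$$
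and that $\alpha^tE_x[U'(a_t)k_t]\to0$ under $\hat f$. Then $\hat f=f$.

*Proof.* Mark another plan with bars and put $\delta_t:=\bar k_t-k_t$. By concavity,
$$U(\bar a_t)-U(a_t)\le U'(a_t)\big[h'(x_t)\xi_{t-1}\delta_{t-1}-\delta_t\big],$$
where the first term in the bracket is absent for $t=0$. By (5), the expected discounted sum of the right sides up to $T$ equals $-\alpha^TE_x[U'(a_T)\delta_T]$. This is at most $\alpha^TE_x[U'(a_T)k_T]$. So $\hat f$ is optimal, and $\hat k(x)$ attains the maximum in (1). □

### 4.1. Remarks about the CIP

1. As in [9], no Inada condition is imposed on $h$. If $h'(0+)=\infty$ and $h'(\infty)=0$, Assumption 4.3 is automatic. For any $h$, it holds for a suitable interval and all small $\alpha$. It is therefore no obstacle to classifying formulas which are valid for all laws and discount factors.

2. If $h$ is bounded, large consumption levels are never feasible, and the solution carries no information about $U$ there. This is the reason for the analyticity in Assumption 4.2.

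3. The policy is said to be *determined by $n$ statistics* on $\mathcal O\subset\mathcal D$ if there is a continuous map $S:\mathcal O\to\mathbb R^n$ such that $S(\Delta)=S(\tilde\Delta)$ implies $f_\Delta=f_{\tilde\Delta}$. For $n=0$ this means that the policy is the same throughout $\mathcal O$.

## 5. MAIN RESULTS ABOUT THE CIP

**Definition 5.1.** The CIP is of *logarithmic type* if, for some $\kappa>0$,
$$xh'(x)\,U'\big(h(x)-\alpha xh'(x)\big)=\kappa,\qquad x>0.\tag{6}$$
It is of *power type* if
$$U'(a)=\kappa a^{r-1},\qquad h(x)=(\theta x^r+\beta)^{1/r},\qquad a,x>0,\tag{7}$$
where $\kappa,\theta>0$, and either $0<r<1$ and $\beta=0$, or $r<0$ and $\beta\ge0$.

**Lemma 5.2.** Let $\Delta\in\mathcal D$. Under (6), $f(x)=h(x)-\alpha xh'(x)$ and $V'(x)=\kappa/x$. Under (7),
$$f=(1-\sigma)h,\qquad\sigma:=(\alpha\theta E[\xi^r])^{1/(1-r)},$$
and $V'$ is a multiple of $x^{r-1}$.

*Proof.* Under (6), take $\hat k=\alpha xh'$, which is less than $h$ by concavity. Then $U'(\hat f)h'=\kappa/x$, so both sides of (5) equal $\alpha\kappa/\hat k$. Also $U'(a_t)k_t=\alpha\kappa$, and Lemma 4.5 applies.

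Under (7), $\theta\xi^r=(h'(0+)\xi)^r$, so Assumption 4.3 gives $\sigma<1$. For $\hat k=\sigma h$ one has $U'(\hat f)h'=\kappa\theta(1-\sigma)^{r-1}x^{r-1}$, and (5) reduces to the definition of $\sigma$. The quantity $\alpha^tE_x[U'(a_t)k_t]$ is a constant multiple of $u_t:=\alpha^tE_x[h(x_t)^r]$. Since $u_{t+1}=\sigma u_t+\alpha^{t+1}\beta$, it tends to zero. □

The rest of the section proves the converse. Define
$$w(x):=xV'(x),\qquad M\varphi(y):=\alpha E[\varphi(\xi y)].$$
The operator $M$ commutes with $D$, and $Mx^\lambda=\alpha E[\xi^\lambda]x^\lambda$. Since $yW'(y)=Mw(y)$, (2) gives
$$xh'(x)=\frac{k(x)\,w(x)}{Mw(k(x))}.\tag{8}$$

If $w_\Delta$ is a quasi-polynomial, let $d(\Delta)$ be the order of $Dw_\Delta$. Otherwise let $d(\Delta):=\infty$. By Lemmas 3.1 and 4.4 c), each set $\{d\le n\}$ is closed.

**Lemma 5.3.** For every $\Delta\in\mathcal D$ there is an $m$ with the following property. For each positive integer $n\le d(\Delta)$, every neighbourhood of $\Delta$ contains an $n$-ball on which $\tilde\Delta\mapsto f_{\tilde\Delta}|_{I_m}$ is injective.

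*Proof.* Let $\Omega:=\{\Delta>0\}$ and $Y:=(0,k(\infty))$. For $\chi\in C_c^\infty(\Omega)$ put
$$T\chi(y):=\int w(sy)\chi(s)\,ds.$$
A change of variable shows that $T\chi$ is smooth and that $DT\chi=T(-(s\chi)')$. Let $\mathcal G$ consist of the $g\in C_c^\infty(\Omega)$ with $\int g=0$. For a non-degenerate compact interval $J\subset Y$, let $n_J$ be the dimension of $\{Tg|_J:g\in\mathcal G\}$.

Firstly, it will be shown that $n_J\ge d(\Delta)$ for some $J$. It can be supposed that every $n_J$ is finite. The functions $D^iT\chi$, $1\le i\le n_J+1$, belong to $T\mathcal G$, so they are linearly dependent on $J$. Let $\chi$ approach the unit mass at $s\in\Omega$. By Lemma 3.1, on the interior of $sJ$ the distribution $Dw$ is a quasi-polynomial of order at most $n_J$.

These interiors cover the interval $\{sy:s\in\Omega,\ y\in Y\}$, so $w$ agrees on that interval with a single quasi-polynomial. If $h$ is unbounded, the interval is $(0,\infty)$. Otherwise $U$ and $h$ are analytic, and $W$ is analytic on $Y$ because $yW'=Mw$. The Implicit Function Theorem, applied to $U'(h(x)-k)=W'(k)$, then shows that $k$, and hence $w$, is analytic on $(0,\infty)$. In both cases $w$ is a quasi-polynomial on $(0,\infty)$, and $d(\Delta)\le n_J$.

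Now fix $J$ with $n_J\ge d(\Delta)$. Choose $m$ so that $J\subset(k(1/m),k(m))$ and $sJ\subset I_m$ for all $s\in[s_1,s_2]$. Given $n\le d(\Delta)$, take $g_1,\dots,g_n\in\mathcal G$ with the $Tg_i$ independent on $J$, and put $\Delta_u:=\Delta+\sum_iu_ig_i$. For $u$ in a sufficiently small closed ball, $\Delta_u\in\mathcal D$. By Lemma 4.4 c), one also has $J\subset k_u(I_m)$, and the functions $\int w_u(sy)g_i(s)\,ds$ remain independent on $J$.

Suppose that $f_u=f_v$ on $I_m$. By (2), $w_u=w_v$ on $I_m$ and $W_u'=W_v'$ on $J$. Since $yW_u'(y)=\alpha\int w_u(sy)\Delta_u(s)\,ds$, it follows that
$$\sum_i(u_i-v_i)\int w_u(sy)g_i(s)\,ds=0,\qquad y\in J.$$
Therefore $u=v$. □

**Corollary 5.4.** If the policy is determined by $n$ statistics on an open set, then $d\le n$ on that set.

*Proof.* Otherwise the statistics would map an $(n+1)$-ball continuously and injectively into $\mathbb R^n$. □

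From now on, $x_t$ and $k_t=k(x_t)$ denote the optimal wealth and investment.

**Lemma 5.5.** Let $d(\Delta)<\infty$, and let $r_0$ be the least real part of the exponents of $w$.

- a) All exponents of $w$ have real part at most $1$. Moreover $r_0<1$, and $w(x)\asymp x^{r_0}|\ln x|^j$ near $0$ for some $j\ge0$.
- b) $|\ln x_t|\le|\ln x|+Ct$.
- c) If $\min\{r_0,0\}\le r\le1$, there are $C$ and $\rho<1$ such that, for all $x$ and $t$,
$$\alpha^tE_x[1+x_t^r]\le C\rho^t(1+x^r).$$

*Proof.* a) The quasi-polynomial $V'=w/x$ is positive and non-increasing. By Lemma 3.2 a) at $\infty$, the exponents of $w$ have real part at most $1$, and those with real part $1$ carry no logarithms. If $r_0=1$, then $V'$ would be bounded, contrary to $V'(0+)=\infty$. The last claim is Lemma 3.2 c), applied to $V'$.

b) Put $y:=s_2k(x)$. By (2),
$$V'(y)/V'(x)\le1/(\alpha s_1h'(x)).\tag{9}$$
For small $x$ and $y\le x$, part a) bounds the left side below by $c(y/x)^{r_0-1}$. Hence $k(x)\ge c\min\{x,1\}$ for all $x$. Together with $k(x)\le C\max\{x,1\}$, this gives b).

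For each fixed $N$, the ratio $V'(Nx)/V'(x)$ is bounded away from zero near $0$. So (9) also shows that
$$h'(0+)=\infty\quad\text{implies}\quad k(x)/x\to\infty\ \text{ as }x\to0.\tag{10}$$

c) For $0\le r\le1$ the claim follows from (3). Let $r_0\le r<0$. By a), $-V(x)\asymp x^{r_0}|\ln x|^j$ near $0$. It will be shown that, for some $\rho_1<1$ and all small $x$,
$$\alpha E_x[-V(x_1)]\le\rho_1(-V(x)).\tag{11}$$
If $h'(0+)=\infty$, then $x_1\ge x$ by (10), and $\rho_1=\alpha$ works. Otherwise put $N:=h'(0+)/\eta$. By (4), for small $x$,
$$U(f(x))\le U(\eta Nx)\le(1-\alpha)V(Nx)\le cV(x).$$
As $\alpha E_x[-V(x_1)]=-V(x)+U(f(x))$, (11) follows.

Let $\Lambda:=C_1+\max\{-V,0\}$ and $\max\{\alpha,\rho_1\}<\rho<1$. When $x$ is bounded away from zero, so is $x_1$. When $x$ is small, $V(x_1)<0$ and (11) applies. Thus, if $C_1$ is large, $\alpha E_x[\Lambda(x_1)]\le\rho\Lambda(x)$ for all $x$.

Write $\hat x:=\min\{x,1/2\}$. Then $\Lambda(x)\asymp\hat x^{r_0}|\ln\hat x|^j$ and $1+x^r\asymp\hat x^r$ on $(0,\infty)$. Let $\vartheta:=r/r_0\in(0,1]$. Treating $y\ge x$ and $y<x$ separately gives
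$$\frac{1+y^r}{1+x^r}\le1+C\Big(\frac{\Lambda(y)}{\Lambda(x)}\Big)^\vartheta.$$
By Jensen's inequality,
$$\alpha^tE_x[1+x_t^r]\le\alpha^t\big(1+C(\rho/\alpha)^{\vartheta t}\big)(1+x^r)\le C\rho^t(1+x^r).\qquad\square$$

The next lemma differentiates the value function with respect to the density. Let $\mathcal W$ be the real span of $1,w,Dw,D^2w,\dots$

**Lemma 5.6.** Suppose that $d$ is finite and constant near $\Delta$. For each $e\in\mathcal W$ the series
$$Re(x):=\sum_{t=0}^\infty\alpha^tE_x[e(k_t)]$$
converges. Its sum is a quasi-polynomial whose non-zero exponents are exponents of $w$, and
$$Re=(MRe+e)\circ k.\tag{12}$$

*Proof.* Constants are immediate, so let $e$ belong to the span $\mathcal W_0$ of $w,Dw,\dots$ Use the notation of Lemma 5.3. For $\chi\in C_c^\infty(\Omega)$, the function $g:=-\chi'$ belongs to $\mathcal G$, and
$$\alpha\int V(sy)g(s)\,ds=\alpha\int w(sy)\chi(s)\,\frac{ds}s.$$
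These functions of $y$ form a subspace of the finite-dimensional space $\mathcal W_0$. Being closed, the subspace contains $w(s\,\cdot)$ for each $s\in\Omega$. Differentiation in $s$ shows that it contains all the $(D^iw)(s\,\cdot)$, so it equals $\mathcal W_0$. Hence $g$ can be chosen so that the displayed function is $e$.

Let the subscript $\varepsilon$ refer to the density $\Delta+\varepsilon g$, for small $\varepsilon>0$. Put $F_\varepsilon:=V_\varepsilon-V$. Then $W_\varepsilon-W=M_\varepsilon F_\varepsilon+\varepsilon e$. Inserting the maximizer of each problem in equation (1) for the other gives
$$(M_\varepsilon F_\varepsilon+\varepsilon e)\circ k\le F_\varepsilon\le(M_\varepsilon F_\varepsilon+\varepsilon e)\circ k_\varepsilon.\tag{13}$$

Let $n:=d(\Delta)$, and let $q$ and $q_\varepsilon$ be the minimal polynomials of $Dw$ and $Dw_\varepsilon$. By Lemma 3.1, $q_\varepsilon\to q$. The function $F_\varepsilon$ solves the equation $D^2q(D)q_\varepsilon(D)F_\varepsilon=0$, which has order $2n+2$. Put
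$$N_\varepsilon:=\varepsilon+\sum_{i=0}^{2n+1}|D^iF_\varepsilon(1)|.$$
Solutions of linear differential equations depend continuously on coefficients and initial data. So, along a sequence $\varepsilon\to0$, one has $\varepsilon/N_\varepsilon\to\tau$ and $F_\varepsilon/N_\varepsilon\to F$ locally uniformly, where
$$D^2q(D)^2F=0,\qquad(\tau,F)\ne(0,0).$$
Division of (13) by $N_\varepsilon$ gives, in the limit, $F=(MF+\tau e)\circ k$. By iteration,
$$F(x)=\alpha^TE_x[F(x_T)]+\tau\sum_{t<T}\alpha^tE_x[e(k_t)].$$

The non-zero exponents of $F$ are exponents of $w$. By Lemma 5.5 a),
$$|F(x)|\le C\big(x+x^{\min\{r_0,0\}}\big)(1+|\ln x|)^{2n+1}.$$
Parts b) and c) of that lemma now give $\alpha^TE_x[F(x_T)]\to0$. If $\tau=0$, then $F=0$, which is impossible. Thus $\tau>0$ and $Re=F/\tau$. □

**Lemma 5.7.** Suppose that $d$ is finite, positive and constant near $\Delta$. Then one of the following holds.

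- a) For some real exponent $r\ne0$ of $w$,
$$k(x)^r=b_1x^r+b_2,\tag{14}$$
where $b_1>0$, $b_2\ge0$, and $b_2=0$ if $r>0$.
- b) All exponents of $w$ have real part zero, and $k(x)=cx^\gamma$ with $c,\gamma>0$.

*Proof.* Suppose that a subspace $\mathcal A\subset\mathcal W$ is invariant under $M$ and $R$. The map $e\mapsto MRe+e$ is injective on $\mathcal A$: if $MRe+e=0$, then $Re=0$ by (12), and so $e=0$. The map is therefore onto $\mathcal A$, and (12) gives
$$B\circ k\in\mathcal A\quad\text{for every }B\in\mathcal A.\tag{15}$$

For $r\in\mathbb R$, let $\mathcal A_r$ consist of the real functions in the complex span of $1$ and the $x^\lambda$, where $\lambda$ runs over the exponents of $w$ with real part $r$. This subspace of $\mathcal W$ is invariant under $M$. There are three cases.

*Case 1: $w$ has a non-zero real exponent.* Let $r$ be one of least absolute value. The space $\mathcal A_r$ is spanned by $1$ and by monotone functions $e$ with $|e|\le Cx^r$. Indeed, $x^r+\operatorname{Re}(\zeta x^\lambda)$ is such a function whenever $\operatorname{Re}\lambda=r$ and $|\zeta|$ is small.

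For such an $e$, the function $F:=Re$ is monotone in the same direction as $x^r$, because each $k_t$ increases with the initial wealth. Since $k_t=x_{t+1}/\xi_t$, Lemma 5.5 c) gives $|F|\le C(1+x^r)$.

Let $r>0$. Then $F-F(0+)$ is non-negative and tends to zero at $0$. Unless it vanishes, Lemma 3.2 a) and b) show that the least real part of its exponents is positive and is itself an exponent. This number is a real exponent of $w$, so it is at least $r$. On the other hand, the bound at $\infty$ excludes real parts greater than $r$, and it excludes logarithms with real part $r$. Hence $F\in\mathcal A_r$. For $r<0$ the same argument applies with $0$ and $\infty$ interchanged.

Thus (15) holds for $\mathcal A_r$. If $r$ is the only exponent with real part $r$, this gives (14). If there is another one, $\lambda$, then $k^\lambda$ is a quasi-polynomial, and $k=cx^\gamma$ by Lemma 3.3. As $k^r\in\mathcal A_r$ is not constant, $\gamma=1$, and (14) holds again. The restrictions on $b_1$ and $b_2$ follow because $k$ is positive and strictly increasing with $k(0+)=0$.

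In the remaining cases $w$ has no non-zero real exponent. By Lemma 3.2 b) at both ends, all its exponents then have real part zero.

*Case 2: $w$ has an exponent $i\omega\ne0$.* Every $e\in\mathcal A_0$ is bounded. So $Re$ is bounded and contains no logarithms, which gives $Re\in\mathcal A_0$. By (15), $k^{i\omega}$ is a quasi-polynomial, and Lemma 3.3 gives b).

*Case 3: $w$ is a polynomial in $\ln x$.* It is not constant, since $d>0$. Let $\mathcal A\subset\mathcal W$ be the span of $1$ and $\ln x$. For $e\in\mathcal A$, the function $Re$ is a polynomial in $\ln x$, and $|Re|\le C(1+|\ln x|)$ by Lemma 5.5 b). So $Re\in\mathcal A$. By (15), $\ln k\in\mathcal A$, which is b). □

**Lemma 5.8.** If $d$ is bounded on a non-empty open set, then the CIP is of logarithmic type or of power type.

*Proof.* The subset $\mathcal O$ on which $d$ attains its maximum over that set is open, because the sets $\{d\le n\}$ are closed.

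If $d=0$ on $\mathcal O$, take any $\Delta\in\mathcal O$. Then $w$ is a constant $\kappa$, so (8) gives $k=\alpha xh'$, and (2) gives (6).

Suppose that $d\ge1$ on $\mathcal O$. It will be shown that, for some $\Delta\in\mathcal O$ and $r\neq0$,
$$w(x)=w_1x^r\quad\text{and}\quad k(x)^r=b_1x^r+b_2.\tag{16}$$
The argument repeatedly uses the fact that a continuous function with finitely many values is constant on some non-empty open set.

*Case 1: $k_\Delta(x)=cx^\gamma$ for every $\Delta\in\mathcal O$.* Both $c$ and $\gamma$ are continuous in $\Delta$. Under alternative a) of Lemma 5.7, $\gamma=1$. Under alternative b), both $w$ and $Mw$ are $\asymp|\ln x|^j$ near $0$. Then (8) gives $xh'(x)\asymp x^\gamma$ near $0$, so $\gamma$ is determined by $h$.

Thus $\gamma$ takes at most two values, and $\mathcal O$ can be shrunk so that it is constant. Now the single statistic $c$ determines the policy, so $d=1$ by Corollary 5.4. Since $w$ is positive, it is not a non-constant affine function of $\ln x$. Therefore $w=w_0+w_1x^r$ with $r\ne0$ and $w_1\ne0$. Alternative a) then holds, so $\gamma=1$, and (8) becomes
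$$h'(x)=\frac c\alpha\cdot\frac{w_0+w_1x^r}{w_0+w_1E[\xi^r]c^rx^r}.$$
If $w_0\ne0$, letting $x^r\to0$ shows that $c$ equals $\alpha h'(0+)$ or $\alpha h'(\infty)$. If this happened throughout $\mathcal O$, the policy would be constant on an open set, and Corollary 5.4 would give $d=0$. Hence $w_0=0$ for some $\Delta$, which is (16).

*Case 2: some $k_\Delta$, $\Delta\in\mathcal O$, is not of the form $cx^\gamma$.* This is an open condition, so it can be assumed throughout $\mathcal O$. By Lemma 5.7, (14) holds with $r<0$ and $b_2>0$.

Put $F:=Rw$ and $B:=MF+w$. Write $F(x)=\hat F(x^r)$ and $B(x)=\hat B(x^r)$, where $\hat F$ and $\hat B$ are quasi-polynomials. By (12),
$$\hat F(z)=\hat B(b_1z+b_2),\qquad z>0.$$
The right side is analytic at $z=0$. By Lemma 3.2 d), $\hat F$ is a polynomial, and hence so is $\hat B$. Since $w=B-MF$, there are polynomials $P$ and $\tilde P$ with $w(x)=P(x^r)$ and $Mw(x)=\tilde P(x^r)$.

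By (14), $k$ is bounded. So $h$ is bounded by Lemma 4.4 b), and $V$ is bounded above. It follows that $P(0)=0$, and then $\tilde P(0)=0$. Also $P'(0)\ne0$, because $r$ is an exponent of $w$. With $z=x^r$, (8) reads
$$xh'(x)=H(z):=\frac{(b_1z+b_2)^{1/r}P(z)}{\tilde P(b_1z+b_2)}.$$
In particular $xh'(x)\asymp x^r$ near $\infty$. Hence $r$, and with it $H$, does not depend on $\Delta$.

The two statistics $b_1,b_2$ now determine the policy. They are continuous, since they can be computed from $k(1)$ and $k(2)$. By Corollary 5.4, $P$ has at most two monomials, so its non-zero roots are simple. The residue of the rational function $H'/H$ at $z=-b_2/b_1$ is therefore at most $1/r+1-1<0$.

As $H'/H$ has finitely many poles, $b_2/b_1$ takes finitely many values, and it is constant on a smaller open set. There $b_1$ alone determines the policy. So $d=1$, $P$ is a monomial, and (16) holds.

*Conclusion.* Take $\Delta$ satisfying (16). By Lemma 5.5 a), $r<1$. From (8) and $k^{r-1}k'=b_1x^{r-1}$,
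$$h'(x)=\frac{x^{r-1}k(x)^{1-r}}{\alpha E[\xi^r]}=\frac{k'(x)}\sigma,\qquad\sigma:=\alpha b_1E[\xi^r].$$
Thus $k=\sigma h$, where $\sigma<1$ by interiority, and $h$ has the form (7). By (2), $U'((1-\sigma)h)=W'(\sigma h)$ is a constant multiple of $h^{r-1}$. So $U'(a)=\kappa a^{r-1}$ for $0<a<(1-\sigma)h(\infty)$. By Assumption 4.2 this identity holds for all $a>0$. □

The classification can now be stated.

**Theorem 5.9.** Under Assumptions 4.1–4.3 the following are equivalent.

- a) The CIP is of logarithmic type or of power type.
- b) On some non-empty open subset of $\mathcal D$, the optimal policy is determined by finitely many statistics.
- c) For some library, the set of $\Delta\in\mathcal D$ for which $f_\Delta$ or $V_\Delta$ is expressible is not meagre.

If they hold, the formulas of Lemma 5.2 are valid for every $\Delta\in\mathcal D$. If they fail, then for a residual set of densities neither $f_\Delta$ nor $V_\Delta$ is a real analytic solution of an algebraic differential equation on $(0,\infty)$.

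*Proof.* Suppose a). By Lemma 5.2, the policy either does not depend on $\Delta$ or depends on it only through $E[\xi^r]$. In both cases it lies in a fixed one-dimensional linear space. So b) and c) hold.

By Corollary 5.4 and Lemma 5.8, b) implies a).

Finally, suppose that a) fails, and fix a library. By Lemma 5.8 the closed sets $\{d\le n\}$ are nowhere dense. For each member $\mathcal F\subset C(I_m)$ of the library, the sets
$$\{\Delta:f_\Delta|_{I_m}\in\mathcal F\},\qquad\{\Delta:V_\Delta|_{I_m}\in\mathcal F\}\tag{17}$$
are closed, so their boundaries are nowhere dense. Let $\mathcal N$ be the union of these boundaries and of the sets $\{d\le n\}$. It is meagre.

Take $\Delta\notin\mathcal N$, so that $d(\Delta)=\infty$, and let $m$ be given by Lemma 5.3. If $f_\Delta$ or $V_\Delta$ were expressible, $\Delta$ would belong to a set (17) with this $m$, and hence to its interior.

For every $n$, that interior contains an $n$-ball on which $\tilde\Delta\mapsto f_{\tilde\Delta}|_{I_m}$ is continuous and injective. The same is true of $\tilde\Delta\mapsto V_{\tilde\Delta}|_{I_m}$, since $V|_{I_m}$ determines $f|_{I_m}$ by (2). So $\mathcal F$ would contain an $n$-ball for every $n$, contrary to Definition 2.1. Therefore c) fails. The last assertion follows from Lemma 2.2 b). □

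**Corollary 5.10.** Let $U$ and $h$ satisfy Assumptions 4.1 and 4.2. Suppose that the conditions of Theorem 5.9 hold for two different discount factors, each with an interval of returns satisfying Assumption 4.3. Then, up to an increasing affine transformation of $U$, one of the following holds:

- a) $U(a)=\ln a$ and $h(x)=Ax^\gamma$, with $A>0$ and $0<\gamma\le1$;
- b) $U(a)=a^r/r$ and $h(x)=Ax$, with $A>0$, $r<1$ and $r\ne0$;
- c) $U(a)=a^r/r$ and $h(x)=(\theta x^r+\beta)^{1/r}$, with $r<0$ and $\theta,\beta>0$.

Conversely, these pairs satisfy the conditions of Theorem 5.9 whenever Assumption 4.3 holds.

*Proof.* The power type consists of b) and c). So suppose that (6) holds for $\alpha_1<\alpha_2$, with constants $\kappa_1$ and $\kappa_2$.

By Lemma 5.2, $z:=xh'(x)$ is a multiple of the optimal investment, so it increases strictly from $0$. This makes $h$ unbounded. By Lemma 4.4 b), $z$ therefore ranges over all of $(0,\infty)$.

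Let $\phi(z):=(U')^{-1}(\kappa_1/z)$ and $\tau:=\kappa_1/\kappa_2$. By (6), $\phi(z)=h-\alpha_1z$ and $\phi(\tau z)=h-\alpha_2z$. Hence
$$\phi(z)-\phi(\tau z)=(\alpha_2-\alpha_1)z,\qquad z>0.$$
Since $\phi$ is increasing, $\tau<1$. Summing this identity over $z,\tau z,\tau^2z,\dots$ and using $\phi(0+)=0$ shows that $\phi$ is linear. So $U'(a)$ is proportional to $1/a$, and $h$ is proportional to $xh'$, which is a). The converse follows by substitution in (6) or (7). □

## 6. EXAMPLES

### 6.1. Example: logarithmic and power utility

Let $U'(a)=a^{r-1}$ with $r<1$, where $r=0$ is allowed, and let $h$ be any production function satisfying the assumptions. In this case one discount factor suffices in Corollary 5.10.

Indeed, suppose that (6) holds. As in the proof of that corollary, $z=xh'(x)$ ranges over $(0,\infty)$. Since $h\ge z$ by concavity,
$$(1-\alpha)z\le h-\alpha z=(z/\kappa)^{1/(1-r)},\qquad z>0.$$
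This forces $r=0$, and then $h$ is Cobb–Douglas.

In particular, add partial depreciation to the logarithmic example of [9], so that $h(x)=x^\gamma+(1-\delta)x$ with $0<\gamma,\delta<1$ and $\alpha s_2(1-\delta)<1$. Then, in any given library, the optimal policy and the value function are inexpressible for a residual set of densities.

### 6.2. Example: utility tuned to the discount factor

Let $h$ satisfy Assumptions 4.1 b) and 4.3, and suppose that $xh'(x)$ increases strictly to $\infty$. The function
$$h-\alpha xh'=(1-\alpha)h+\alpha(h-xh')$$
is an increasing bijection of $(0,\infty)$. So (6) defines a utility function, unique up to an increasing affine transformation, and this utility satisfies Assumption 4.1 a). The logarithmic type is thus an infinite-dimensional family, and Corollary 5.10 fails in general with only one discount factor.

For instance, let $h(x)=x+2\sqrt x$ and $\alpha s_2<1$, and define $U$ by
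$$U'\big((1-\alpha)x+(2-\alpha)\sqrt x\big)=\frac1{x+\sqrt x}.$$
Then $f(x)=(1-\alpha)x+(2-\alpha)\sqrt x$ for every density.

### 6.3. Example: exceptional densities

Let $h(x)=x$ and $1<s_1<s_2<1/\alpha$, and fix $\mu\in(1/s_2,1/s_1)$. For $t,A,B>0$, let
$$\psi(t;A,B):=\tfrac12\Big(At+\sqrt{A^2t^2+4Bt}\Big),$$
which is the positive root $y$ of $A/y+B/y^2=1/t$. Then
$$2\,\partial_t\psi=A+\Big(A^2+\frac{4B^2}{A^2t^2+4Bt}\Big)^{1/2},$$
and both terms increase with $A$ and do not decrease with $B$. Hence $\phi(t):=\psi(t;1,1)-\psi(t;\alpha,\alpha\mu)$ is an increasing bijection of $(0,\infty)$. Define $U$ by $U'(\phi(t))=1/t$. Assumptions 4.1–4.3 hold.

For $x=\psi(t;1,1)$ put $\hat k(x):=\psi(t;\alpha,\alpha\mu)$. This is an algebraic function of $x$, and
$$U'(\hat f(x))=\frac1x+\frac1{x^2}=\frac\alpha{\hat k(x)}+\frac{\alpha\mu}{\hat k(x)^2}.$$
When $E[\xi^{-1}]=\mu$, this is (5). Moreover $\hat k(x)\le\sqrt\alpha\,x$, so the function $\hat w(x):=1+1/x$ satisfies
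$$\alpha E[\hat w(\xi\hat k(x))]=\frac{\hat k(x)}x\,\hat w(x)\le\sqrt\alpha\,\hat w(x).$$
Since $U'(\hat f)\hat k\le\hat w$, Lemma 4.5 applies.

The optimal policy is therefore algebraic for every density with $E[\xi^{-1}]=\mu$. For these densities $V'(x)=1/x+1/x^2$, so by Lemma 5.2 the problem is of neither type. Consequently, the residual set in Theorem 5.9 cannot be replaced by the whole of $\mathcal D$.
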